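# Worst-case convergence rates of Riccati observers for position and bias estimation from direction or range measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riccati observers estimate the position of a body in $\mathbb R^n$, and a constant bias on its measured velocity, from directions or ranges to known source points. They are known to converge exponentially under persistent excitation (p.e.). This paper determines the order of their worst-case rate as a function of the excitation level $\mu$. For directions, an explicit formula that includes the tuning parameters gives this rate up to a universal factor. For a fixed tuning it is of order $\sqrt\mu$, with or without velocity bias. With the bias, no causal estimator with bounded overshoot has a better order. For ranges and bounded velocity, the order is $\sqrt\mu$ under a geometric condition that is necessary and sufficient for boundedness of the Riccati solution. Under the conditions of Hamel and Samson it is $\mu$ without velocity bias and $\mu^{3/4}$ with it. The $\sqrt\mu$ guarantee extends to ranges that are also corrupted by a clock offset and drift. The guarantees assume that the scalar factor in the observer gain stays in a compact subset of $(1/2,\infty)$. The matching upper bounds are proved for small $\mu$, the Kalman gain, one source point and no clock error.

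## I. Introduction

Recovering the position of a vehicle from its velocity and from directions or distances to a few known points is a basic task in navigation. When the points are too few for an instantaneous fix, the missing information has to come from the motion. Batista, Silvestre and Oliveira showed that one point can suffice, even when the velocity is biased, and obtained globally convergent filters by state augmentation [2], [3]. Another solution for directions is given in [4]. Hamel and Samson [1] treated both kinds of measurements, for any number of points, with observers based on the Continuous Riccati Equation (CRE). Their main result is global exponential stability whenever a certain matrix, averaged over any window of length $\delta$, is at least $\mu I_d$.

Later work has clarified when these observers converge. Hamel, Hua and Samson [5] corrected an observability lemma of [1] and reproved the range result for bounded positions. Berkane [6] obtained necessary and sufficient conditions for uniform observability of constant dynamics with real spectrum and, under regularity assumptions, of augmented range systems. Clock offsets are considered in [1] and [11].

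Much less is known about how fast they converge. The rate in [1] is proportional to the inverse of a bound on the CRE solution taken from [7]. That bound is quadratic in the inverse of the observability Gramian and exponential in the length of the Gramian window. For directions it guarantees a rate of order $\mu^2$ without bias. With bias it guarantees at best $\exp(-c/\sqrt\mu)$, as explained in Section III. The explicit Kalman–Bucy estimates of [8] also start from Gramian bounds, which [1] and [5] establish in the biased cases by contradiction. The worst-case order is known for fixed-gain gradient flows, where Chitour, Mason and Prandi [9] showed it to be linear in $\mu$. A forgetting factor can prescribe the asymptotic rate, as Bouazza et al. [10] show for bearing-based formation control, with the excitation then entering the overshoot bound.

We determine the worst-case order for the observers of [1]. For fixed $\delta$ and tuning, and as $\mu\to0$, it is as follows.

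| Measurements | Quantity excited at level $\mu$ | Unbiased velocity | Biased velocity |
|---|---|---|---|
| Directions | projectors, as in [1] | $\mu^{1/2}$ | $\mu^{1/2}$ |
| Ranges | velocity, resp. acceleration, with bounded derivative, as in [1] | $\mu$ | $\mu^{3/4}$ |
| Ranges | position relative to the source points | $\mu^{1/2}$ | $\mu^{1/2}$ |

Each entry is guaranteed for any number of source points, provided the gain factor $k(t)$ stays in a compact subset of $(1/2,\infty)$ and, for ranges, the velocity is bounded. Each is attained with one source point and $k=1$. For directions, the dependence on $\delta$ and on the tuning is also determined. The condition of the last row needs neither a bounded position nor a differentiable velocity. Its guarantee extends to an observer that estimates position, velocity bias, clock offset and clock drift together. To our knowledge, these two-sided estimates are new.

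The augmented states are those of [1], combined for clock errors with the Lorentz form familiar from Bancroft's solution of the GPS equations [12]. The proofs use the duality between filtering and control [14], and a commutator correction in the spirit of hypocoercivity [15].

Section II recalls Riccati observers and states two technical lemmas. Sections III and IV treat directions and ranges. Section V describes the motions on which the bounds are attained, and Section VI concludes. Proofs are collected in the Appendix.

## II. Recalls and technical results

The following conventions are used.

- $A,C,Q,V,k$ are continuous and bounded functions of time. The matrices $Q$ and $V$ are symmetric and uniformly positive definite (p.d.).
- $|\cdot|$ is the Euclidean or spectral norm, $I_d$ is an identity matrix, and $e_1,\dots,e_n$ is the canonical basis of $\mathbb R^n$, $n\ge2$.
- $\|\cdot\|$ is the $L^2$ norm on an interval $I=[t_0,t_1]$ of length $L$, and $\|\cdot\|_J$ is the $L^2$ norm on a subinterval $J$.
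- The position satisfies $\dot x=u+a$, with $u$ measured and continuous. We set $m=1$ if $a$ is known to be zero, and $m=2$ if $a$ is an unknown constant. The source points are $z_1,\dots,z_l$.

### A. Riccati observers

For a system $\dot X=A(t)X+U(t)$, $y=C(t)X$, a Riccati observer [1] is
$$
\begin{aligned}
\dot{\hat X}&=A\hat X+U+K(y-C\hat X),\qquad K=kPC^\top Q,\quad k(t)\ge\tfrac12,\\
\dot P&=AP+PA^\top-PC^\top QCP+V,\qquad P(0)\ \text{p.d.}
\end{aligned}\tag{1}
$$
The Kalman gain corresponds to $k=1$. The error $\tilde X=X-\hat X$ evolves with the transition matrix $\Psi$ of $A-KC$. Define the rate of convergence and a gain parameter by
$$
r:=-\limsup_{t\to\infty}\frac1t\ln|\Psi(t,0)|,\qquad \kappa:=\sup_t\frac{k(t)^2}{2k(t)-1}\in[1,\infty].
$$

We use three standard facts [1, Section II and Appendices A, B].

First, $P(t)$ exists and is p.d. for all $t\ge0$. Moreover $P^{-1}$ has a bound that depends only on the dimensions, on $P(0)$, and on bounds for $A,C,Q,V^{-1}$.

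Second, $\mathcal V:=\tilde X^\top P^{-1}\tilde X$ satisfies
$$
\dot{\mathcal V}\le-\tilde X^\top P^{-1}VP^{-1}\tilde X\le-\frac{\lambda_{\min}(V)}{|P|}\,\mathcal V .\tag{2}
$$
Boundedness of $P$ therefore gives uniform global exponential stability.

Third, with $\Phi$ the transition matrix of $A$, dropping the quadratic term of the CRE gives
$$
P(t)\le\Phi(t,0)P(0)\Phi(t,0)^\top+\int_0^t\Phi(t,s)V(s)\Phi(t,s)^\top ds .\tag{3}
$$

### B. Lower and upper bounds on the rate

For a $C^1$ function $\zeta$ on $I$ with values in the state space, set
$$
w:=\dot\zeta-A\zeta,\qquad D(\zeta):=\|Q^{1/2}C\zeta\|^2+\|V^{-1/2}w\|^2 .
$$
The first item of the next lemma is a form of the classical variational description of $P$. The second replaces the pointwise estimate (2), which loses too much when $m=2$, by an estimate over a whole window.

**Lemma 2.1.**

1. *If $\bar P$ is p.d. and $\zeta(t_1)^\top\bar P^{-1}\zeta(t_1)\le D(\zeta)$ for all $\zeta$, then $P(t_1)\le\bar P$.*
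2. *Let $\kappa<\infty$. Let $N$ be a constant matrix with $C(t)N\equiv0$, and set $M:=I_d+NA-AN$. If, for all $\zeta$,*
$$
\frac{\|V^{-1/2}(M\zeta+Nw)\|}{L}+\frac{\|V^{-1/2}N\zeta\|}{L^2}\le\Gamma\sqrt{D(\zeta)},\tag{4}
$$
*then $\mathcal V(t_1)\le(1-\theta)\mathcal V(t_0)$, with $\theta:=(\sqrt\kappa+6\Gamma)^{-2}$.*

The proof is in Appendix A. Since $\mathcal V$ is nonincreasing, validity of (4) on every interval of length $L$ implies
$$
\mathcal V(t)\le3\exp\big(-\theta(t-s)/L\big)\mathcal V(s),\qquad t\ge s\ge0 .\tag{5}
$$

Upper bounds on $r$ come from the familiar link between the CRE and the Hamiltonian system
$$
\dot\zeta=A\zeta+V\lambda,\qquad\dot\lambda=C^\top QC\zeta-A^\top\lambda .\tag{6}
$$
When the coefficients are $\delta$-periodic, the *multipliers* of (6) are the eigenvalues of its transition matrix over $[0,\delta]$.

**Lemma 2.2.** *If $A,C,Q,V$ are $\delta$-periodic, $k=1$ and $P$ is bounded, then $r\le\big|\ln|\sigma|\big|/\delta$ for every multiplier $\sigma$.*

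The proof is in Appendix B. A smooth time-dependent orthogonal change of coordinates maps a Riccati observer to a Riccati observer with the same rate. The lemma can thus be applied in a rotating frame.

## III. Convergence rate with direction measurements

Let $y_i=(x-z_i)/|x-z_i|$ and $\Pi_{y_i}=I_d-y_iy_i^\top$. As in [1], the state is $X=x$ with $A=0$ if $m=1$, and $X=(x,a)$ with $AX=(a,0)$ if $m=2$. The output is $CX=(\Pi_{y_i}x)_{i\le l}$, which is known because $\Pi_{y_i}x=\Pi_{y_i}z_i$. The p.e. condition is
$$
\forall t\ge0:\quad\frac1\delta\int_t^{t+\delta}S(s)\,ds\ge\mu I_d>0,\qquad S:=\frac1l\sum_{i=1}^l\Pi_{y_i}.\tag{7}
$$
The tuning is described by positive numbers $q,v_1,v_2,\nu$ such that
$$
Q(t)\ge\frac ql I_d,\qquad V_0\le V(t)\le\nu V_0,\tag{8}
$$
where $V_0=v_1I_d$ if $m=1$ and $V_0=\operatorname{diag}(v_1I_d,v_2I_d)$ if $m=2$.

### A. Rate of the Riccati observers

Define
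$$
\gamma:=\begin{cases}\min\left\{\dfrac{\sqrt\mu}{\delta},\ (\mu qv_1)^{1/2}\right\},&m=1,\\[3mm]
\min\left\{\dfrac{\sqrt\mu}{\delta},\ (\mu qv_2)^{1/4},\ \left(\dfrac{v_2}{v_1}\right)^{1/2}\right\},&m=2.\end{cases}\tag{9}
$$
For $m=1$, set $P_\gamma:=v_1\gamma^{-1}I_d$ and $|X|_\gamma:=|x|$. For $m=2$, set $P_\gamma:=v_2\operatorname{diag}(\gamma^{-3}I_d,\gamma^{-1}I_d)$ and $|X|_\gamma^2:=|x|^2+\gamma^{-2}|a|^2$.

**Theorem 3.1.** *Let $c_0=1/48000$. There is a universal constant $c_1$ such that the following holds for all $n$ and $l$.*

1. *Under (7), (8) and $\kappa<\infty$, and for every $P(0)$,*
$$
\mathcal V(t)\le3\exp\Big(-\frac{2c_0\gamma}{\kappa\nu}(t-s)\Big)\mathcal V(s),\qquad t\ge s\ge0,
$$
*and $P(t)\le c_1\nu P_\gamma$ for $t\ge17/\gamma$. In particular $r\ge c_0\gamma/(\kappa\nu)$.*
2. *If in addition $P(0)=P_\gamma$, then*
$$
|\tilde X(t)|_\gamma\le c_1\sqrt\nu\,\exp\Big(-\frac{c_0\gamma t}{\kappa\nu}\Big)|\tilde X(0)|_\gamma .
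$$
3. *Let $l=1$, $k=1$, $Q=qI_d$ and $V=V_0$. For all $\mu\in(0,1/8]$ and all $\delta,q,v_1,v_2>0$, there is a smooth bounded motion satisfying (7) for which $r\le9\gamma$, whatever $P(0)$.*

Items 1 and 2 are proved in Appendix C, and item 3 in Appendix E. The constants have not been optimized.

*Remark.* Formula (9) gives a tuning rule. For $m=2$, the best worst-case order $\sqrt\mu/\delta$ is reached as soon as $qv_2\ge\mu/\delta^4$ and $v_1\le v_2\delta^2/\mu$. Larger gains do not improve it. Any fixed tuning meets both inequalities when $\mu$ is small, so that estimating the bias then costs only a constant factor in the worst-case rate.

### B. Comparison with arbitrary estimators

An estimator is *causal* if $\hat X(t)$ depends only on the measurements on $[0,t]$.

**Proposition 3.2.** *Let $m=2$, $l=1$, $\mu\le1/8$, and let $\gamma>0$ be arbitrary. Suppose that a causal estimator satisfies*
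$$
|\tilde X(t)|_\gamma\le B\exp(-r_0t)|X(0)|_\gamma,\qquad t\ge0,
$$
*for every motion and bias satisfying (7), the source point being at the origin. Then $r_0\le11\ln(3B)\sqrt\mu/\delta$.*

The proof is Scenario 3 of Section V. Take $k=1$, $V=V_0$, $P(0)=P_\gamma$, $\hat X(0)=0$ and the tuning of the preceding remark. By Theorem 3.1, the Riccati observer then has a universal $B$ and $r_0=c_0\sqrt\mu/\delta$. It is thus optimal up to a universal factor among estimators with that overshoot. An estimator with a prescribed faster rate, obtained for instance by forgetting, must have $B\ge\frac13\exp\big(r_0\delta/(11\sqrt\mu)\big)$.

Scenario 3 also has a singular observability Gramian on a window of length $\delta/(11\sqrt\mu)$. The bound on $P$ in [1, Appendix B] is exponential in the Gramian window. For fixed $\delta$ and tuning, it therefore cannot guarantee more than $\exp(-c/\sqrt\mu)$ over the class (7).

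## IV. Convergence rate with range measurements

In this section $u$ is bounded. The position may be unbounded.

### A. A common model for unbiased and biased ranges

For *unbiased ranges* $\rho_i=|x-z_i|$, set
$$
p=x,\quad\bar u=u,\quad\bar a=a,\quad\bar z_i=z_i,\quad G=I_d,\quad y_i=\tfrac12(\rho_i^2-|z_i|^2).
$$

For *biased ranges* $\rho_i=|x-z_i|+b(t)$, the offset $b$ is unknown. Its drift $\dot b$ is zero if $m=1$ and an unknown constant if $m=2$. Compute $\bar\rho$ from $\dot{\bar\rho}=\rho_1-\bar\rho$, $\bar\rho(0)=\rho_1(0)$, and set
$$
\begin{gathered}
p=(x,\,b-\bar\rho),\quad\bar u=(u,\,\bar\rho-\rho_1),\quad\bar a=(a,\,\dot b),\quad\bar z_i=(z_i,\,\rho_i-\bar\rho),\\
G=\operatorname{diag}(I_d,-1),\qquad y_i=-\tfrac12\bar z_i^\top G\bar z_i .
\end{gathered}
$$
Here $p-\bar z_i=(x-z_i,-|x-z_i|)$, so that $(p-\bar z_i)^\top G(p-\bar z_i)=0$. Also $|\rho_1-\bar\rho|\le\sup|\dot x|+|\dot b|$ and $|\rho_i-\rho_1|\le|z_i-z_1|$.

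In both cases $\bar u$ and $\bar z_i$ are known, continuous and bounded, $y_i$ is known, and
$$
\dot p=\bar u+\bar a,\qquad y_i=\tfrac12p^\top Gp-\bar z_i^\top Gp .
$$
The state $X=(p,\ \bar a,\ \frac12p^\top Gp,\ \bar a^\top Gp,\ \bar a^\top G\bar a)$ thus satisfies $\dot X=AX+(\bar u,0,0,0,0)$ and $y=CX$. For $\zeta=(\xi,\alpha,\eta_1,\eta_2,\eta_3)$, the matrices are given by
$$
A\zeta=(\alpha,\ 0,\ \bar u^\top G\xi+\eta_2,\ \bar u^\top G\alpha+\eta_3,\ 0),\qquad(C\zeta)_i=\eta_1-\bar z_i^\top G\xi .\tag{10}
$$
When $m=1$, the components $\alpha,\eta_2,\eta_3$ are deleted, and they are read as zero in all formulas.

We apply (1) to this system. For unbiased ranges this covers the observers of [1]. Their states and outputs are images of those above under constant invertible and constant injective maps respectively, which only changes $P(0)$, $V$ and $Q$.

### B. Excitation conditions and rates

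We consider two conditions, with $0<\mu\le1$.

**(G)** For every $t\ge0$, every unit vector $e$ and every polynomial $\phi$ of degree less than $m$,
$$
\frac1\delta\sum_{i=1}^l\int_t^{t+\delta}\Big(e^\top\big(p(s)-\bar z_i(s)\big)-\phi(s)\Big)^2ds\ge\mu .
$$

**(H)** The ranges are unbiased, $u$ has $m$ bounded derivatives, and for every $t\ge0$
$$
\sum_{i=1}^l(z_i-z_0)(z_i-z_0)^\top+\frac1\delta\int_t^{t+\delta}u^{(m-1)}\big(u^{(m-1)}\big)^\top ds\ge\mu I_d,
$$
where $z_0$ is a fixed affine combination of the $z_i$.

Condition (H) is the hypothesis of [1, Lemmas 4.1–4.4], where the bound on $\dot u$ for $m=1$ is implicit. Condition (G) can be checked from the measurements, because $p$ differs from a primitive of $\bar u$ by a polynomial of degree less than $m$.

**Theorem 4.1.** *Set $\gamma=\mu^{1/2}$ under (G), and $\gamma=\mu^{(m+1)/(2m)}$ under (H).*

1. *Under either condition, $P(t)\le c_2\gamma^{-(2m+1)}I_d$, so that $\tilde X=0$ is uniformly globally exponentially stable. If $\kappa<\infty$, then for $t\ge s\ge0$*
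$$
\begin{aligned}
\mathcal V(t)&\le3\exp\big(-2c_3\gamma(t-s)/\kappa\big)\mathcal V(s),\\
|\Psi(t,s)|&\le c_2\gamma^{-m-1/2}\exp\big(-c_3\gamma(t-s)/\kappa\big).
\end{aligned}
$$
*The constants $c_2,c_3>0$ depend only on $n,l,\delta,P(0)$ and on bounds for $Q^{\pm1},V^{\pm1},\bar u,\bar z_i$. Under (H) they also depend on the bounds for the derivatives of $u$ and on the weights defining $z_0$.*
2. *These exponents are optimal. Take unbiased ranges, $l=1$, $k=1$, and fix $\delta$, $Q=q>0$ and $V=vI_d>0$. For each of the two conditions and every small $\mu$, there is a motion satisfying that condition with $r\le c_4\gamma$. The constant $c_4$, and bounds on $x,\dot x,\dots,x^{(m+1)}$, are independent of $\mu$.*
3. *If some bounded gain $K(t)$ makes $A-KC$ uniformly exponentially stable, then (G) holds for some $\delta,\mu>0$. Hence $P$ is bounded if and only if (G) holds for some $\delta,\mu>0$.*

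Items 1 and 3 are proved in Appendix D, and item 2 in Appendix F.

### C. Remarks on biased ranges

For a periodic motion and biased ranges, (G) holds for some $\delta,\mu$ exactly when the vectors $x(t)-z_i$ do not all lie in one set
$$
\{\xi:\ f_0^\top\xi+f_1|\xi|=f_2\},\qquad(f_0,f_1)\ne0 .
$$
Indeed, an affine function that agrees with a continuous periodic function over a full period is constant, and uniformity in $t$ and $e$ follows by compactness. In the plane, such a set is a line or part of a possibly degenerate conic with a focus at the origin. Circling around any point other than a single source point therefore suffices to estimate $x$, $a$, $b$ and $\dot b$ with global exponential convergence.

This obstruction is missing from item 2 of Lemma 4.5 in the arXiv version of [1]. For one source point, that item asks only that $u$ be p.e. and that the range keep varying. Let $n=2$, $z_1=0$, and let the body oscillate periodically along an arc of the hyperbola $|x|-|x-f|=h$, with $0<h<|f|$. Both requirements hold. Yet $(x,b)$ and $(x-f,b+h)$ produce the same measurements, so no observer can converge for both. The static form of this ambiguity is analysed by Boutin and Kemper [13].

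## V. Worst-case scenarios

In all scenarios there is one source point, at the origin. Let $W=e_ne_1^\top-e_1e_n^\top$, and let $R(\vartheta)=\exp(\vartheta W)$ be the rotation in the $(e_1,e_n)$-plane. We use the inequality
$$
\frac1\Theta\int_0^\Theta\sin^2(\vartheta-\vartheta_0)\,d\vartheta\ge\frac12\Big(1-\frac{\sin\Theta}{\Theta}\Big)\ge\frac{\Theta^2}{15},\qquad0<\Theta\le2,\ \vartheta_0\in\mathbb R .\tag{11}
$$

*Scenario 1 (directions, slow rotation).* Let $x(t)=R(\omega t)e_1$. By (11), condition (7) holds when $\omega=4\sqrt\mu/\delta$ and $\mu\le1/8$. Appendix E shows that $r\le\sqrt5\,\omega$ for all $q,v_1,v_2$. The angular velocity of the line of sight thus limits the rate however large these parameters are.

*Scenario 2 (directions, fast vibration).* For an integer $j\ge1$ and $\Omega=2\pi j/\delta$, let
$$
x(t)=(1-2\mu\sin^2\Omega t)^{1/2}e_1+\sqrt{2\mu}\,\sin(\Omega t)\,e_n .
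$$
The mean of $S$ over any window of length $\delta$ is $\operatorname{diag}(\mu,1,\dots,1,1-\mu)$, so (7) holds. For large $j$, this motion accounts for the terms of (9) that involve the tuning.

*Scenario 3 (directions, blind interval; proof of Proposition 3.2).* Let $\omega=11\sqrt\mu/\delta$, $T=1/\omega$ and $a=\omega e_n$. On $[0,T]$, take $u=0$ and $x(t)=e_1+\omega te_n$. Continue $x$ as a bounded $C^1$ motion in the same plane, away from the origin, with angular velocity $\omega/2$.

The angular velocity then always lies in $[\omega/2,\omega]$. Use the polar angle as integration variable and apply (11) with $\Theta=\omega\delta/2\le2$. The excitation level is at least $(\omega\delta)^2/120\ge\mu$.

The motion $2x$ with bias $2a$ also satisfies (7), and it gives the same measurements on $[0,T]$. The two estimates at time $T$ therefore coincide, while the two states differ by $X(T)$. Hence
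$$
|X(0)|_\gamma\le|X(T)|_\gamma\le3B\exp(-r_0T)|X(0)|_\gamma,
$$
which proves the proposition.

*Scenario 4 (ranges, oscillation in a slowly turning hyperplane).* Let $a=0$ and
$$
x_0(t):=\sum_{j=1}^{n-1}\cos(2\pi jt/\delta)\,e_j,\qquad x(t)=R(\omega t)x_0(t).
$$
For a unit vector $e$, put $f=R(\omega t)^\top e$. Uniformly in $t$ and in $s\in[0,\delta]$,
$$
e^\top x(t+s)=\sum_{j<n}f_j\cos\frac{2\pi j(t+s)}\delta+\omega f_n\,s\cos\frac{2\pi(t+s)}\delta+O(\omega^2).
$$
The $n$ functions of $s$ displayed here, together with $1$ and $s$, are linearly independent. Their Gram matrix is continuous and periodic in $t$, hence uniformly p.d. The $L^2$ distance from $e^\top x(t+\cdot)$ to the affine functions is therefore at least $c\,\omega-O(\omega^2)$, with $c>0$. For small $\mu$, condition (G) holds with $\omega$ a fixed multiple of $\sqrt\mu$.

*Scenario 5 (ranges, small transverse vibration).* Let $a=0$ and
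$$
x(t)=x_0(t)+\varepsilon^{m+1}\cos(t/\varepsilon)\,e_n,\qquad\varepsilon=\frac{\delta}{2\pi j},
$$
with $j\ge n$ an integer. The derivatives of $x$ up to order $m+1$ are bounded independently of $\varepsilon$. The window mean of $x^{(m)}(x^{(m)})^\top$ is diagonal, with last entry $\varepsilon^2/2$ and the other entries fixed and positive. For small $\mu$ one can choose $j$ so that $2\sqrt\mu\le\varepsilon\le4\sqrt\mu$, and then (H) holds.

## VI. Concluding remarks

With a fixed tuning, the observers studied here have worst-case rate of order $\sqrt\mu$ when excitation is measured on directions or on positions. The smaller orders $\mu$ and $\mu^{3/4}$ under (H) arise because a small fast vibration excites the velocity and the acceleration much more than the position.

Some questions remain open. The numerical constants in Theorem 3.1 are far apart. When $k(t)$ approaches $1/2$, stability still follows from (2) and the bounds on $P$, but the sharp orders in the biased cases are not established here. Finally, the necessity statement in Theorem 4.1 concerns the linear system (10). It does not exclude that a nonlinear estimator succeeds with biased ranges on some motions that violate (G).

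## Appendix

We use the weight $\chi(t)=6(t-t_0)(t_1-t)/L^3$. It vanishes at the ends of $I$, has integral one, and satisfies
$$
0\le\chi\le\frac{3}{2L},\qquad|\dot\chi|\le\frac6{L^2},\qquad\|\chi\|^2=\frac6{5L},\qquad\|\dot\chi\|^2=\frac{12}{L^3}.
$$
For a $C^1$ function $f$ on $I$, the Cauchy–Schwarz inequality gives
$$
\|f-f(t_0)\|\le L\|\dot f\|,\qquad\sup_I|f|\le L^{-1/2}\|f\|+L^{1/2}\|\dot f\| .\tag{12}
$$
Moreover, if $\dot f=f_1+f_2$ with $f_1$ of class $C^1$, then
$$
\|f_1\|\le\frac4L\|f\|+2\|f_2\|+L\|\dot f_1\| .\tag{13}
$$
To see this, note that the constant $\int\chi f_1=-\int\dot\chi f-\int\chi f_2$ has $L^2$ norm at most $4\|f\|/L+2\|f_2\|$. The function $f_1$ differs from this constant pointwise by at most $\sqrt L\|\dot f_1\|$.

### A. Proof of Lemma 2.1

Fix a vector $\lambda_1$. Let $\lambda$ solve $\dot\lambda=-(A-KC)^\top\lambda$ with $\lambda(t_1)=\lambda_1$, and set $E=\lambda^\top P\lambda$. The CRE gives
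$$
\Delta:=E(t_1)-E(t_0)=\int_I\Big(|V^{1/2}\lambda|^2+(2k-1)|Q^{1/2}CP\lambda|^2\Big)dt .\tag{14}
$$
Let $\lambda_*$ solve the same terminal problem with $k$ replaced by $1$, and take $\zeta=P\lambda_*$. The CRE gives $\dot\zeta=A\zeta+V\lambda_*$, that is, $w=V\lambda_*$. Identity (14) with $k=1$ then yields
$$
D(\zeta)\le\lambda_1^\top P(t_1)\lambda_1=E(t_1)=\zeta(t_1)^\top P(t_1)^{-1}\zeta(t_1).\tag{15}
$$
Since $\zeta(t_1)$ is arbitrary, the hypothesis of item 1 gives $\bar P^{-1}\le P(t_1)^{-1}$. This proves item 1.

For item 2, let $F=\lambda^\top\zeta$. Then $F(t_1)=E(t_1)$ and
$$
\dot F=k\,(Q^{1/2}CP\lambda)^\top Q^{1/2}C\zeta+\lambda^\top w .
$$
As $k^2\le\kappa(2k-1)$ and $\kappa\ge1$, the Cauchy–Schwarz inequality gives $\int_I|\dot F|\le\sqrt{\kappa\Delta D(\zeta)}$.

Next, $CN=0$ implies
$$
\frac d{dt}(\lambda^\top N\zeta)=\lambda^\top(M\zeta+Nw)-F .
$$
Multiply by $\chi$ and integrate by parts. From $\|V^{1/2}\lambda\|^2\le\Delta$ and (4),
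$$
\int_I\chi F=\int_I\lambda^\top\big(\chi(M\zeta+Nw)+\dot\chi N\zeta\big)\le6\Gamma\sqrt{\Delta D(\zeta)} .
$$
Since $F(t_1)\le\int_I\chi F+\int_I|\dot F|$, inequality (15) gives
$$
E(t_1)\le(\sqrt\kappa+6\Gamma)\sqrt{\Delta E(t_1)} .
$$
Hence $E(t_0)\le(1-\theta)E(t_1)$.

Finally $\lambda(t_0)=\Psi(t_1,t_0)^\top\lambda_1$, and $\lambda_1$ is arbitrary. Thus
$$
\big|P(t_0)^{1/2}\Psi(t_1,t_0)^\top P(t_1)^{-1/2}\big|^2\le1-\theta .
$$
The transposed matrix has the same norm, which is the asserted inequality for $\mathcal V$. ∎

### B. Proof of Lemma 2.2

The transition matrix of (6) is symplectic, so $1/\sigma$ is also a multiplier. We may therefore assume $|\sigma|\le1$. Take a nonzero complex solution with $(\zeta,\lambda)(t+\delta)=\sigma(\zeta,\lambda)(t)$.

The function $f=\operatorname{Re}\zeta^*\lambda$ satisfies $\dot f=|V^{1/2}\lambda|^2+|Q^{1/2}C\zeta|^2\ge0$. If $|\sigma|<1$, then $f\to0$, so $f\le0$. If $|\sigma|=1$, then $f$ is periodic and hence constant, so $\lambda=0$ and $f=0$.

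Differentiation shows that $\tilde X:=\zeta-P\lambda$ solves $\dot{\tilde X}=(A-PC^\top QC)\tilde X$. Since $f\le0$,
$$
\tilde X^*P^{-1}\tilde X\ge\zeta^*P^{-1}\zeta+\lambda^*P\lambda .
$$
Both $P$ and $P^{-1}$ are bounded. Hence $|\tilde X(j\delta)|\ge c|\sigma|^j$ for some $c>0$ and all integers $j\ge0$, and the lemma follows. ∎

### C. Proof of items 1 and 2 of Theorem 3.1

Here $\lesssim$ denotes inequality up to a universal constant. Since $S\le I_d$, we have $\mu\le1$ and $\delta\le1/\gamma$. Choose a multiple $L$ of $\delta$ in $[16/\gamma,17/\gamma]$, and let $I$ be any interval of length $L$.

Write $\zeta=\xi$, $w=w_1$ if $m=1$, and $\zeta=(\xi,\alpha)$, $w=(w_1,w_2)$ if $m=2$. Put $D=D(\zeta)$ and $g=\sqrt{\nu v_mD}$. By (8),
$$
q\|S^{1/2}\xi\|^2\le D,\qquad\|w_j\|^2\le\nu v_jD .
$$

On a subinterval $J=[\tau,\tau+\delta]$, (7) and (12) give
$$
\sqrt\mu\,\|\xi(\tau)\|_J\le\|S^{1/2}\xi(\tau)\|_J\le\|S^{1/2}\xi\|_J+\delta\|\dot\xi\|_J .
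$$
Using (12) again, $\sqrt\mu\|\xi\|_J\le\|S^{1/2}\xi\|_J+2\delta\|\dot\xi\|_J$. Sum over a partition of $I$ with Minkowski's inequality. Since $\gamma^{2m}\le\mu qv_m$ and $\gamma\le\sqrt\mu/\delta$,
$$
\|\xi\|\le\gamma^{-m}g+\frac2\gamma\|\dot\xi\| .\tag{16}
$$

*Case $m=1$.* Here $\|\dot\xi\|\le g$, so $\|\xi\|\le3g/\gamma\le Lg$. Thus (4) holds with $N=0$ and $\Gamma=\sqrt\nu$.

*Case $m=2$.* Here $\|w_2\|\le g$, and $\gamma^2\le v_2/v_1$ gives $\|w_1\|\le g/\gamma\le Lg/16$. Apply (13) to $\dot\xi=\alpha+w_1$, with $\dot\alpha=w_2$:
$$
\|\alpha\|\le\frac4L\|\xi\|+\frac98Lg,\qquad\|\dot\xi\|\le\frac4L\|\xi\|+\frac{19}{16}Lg .
$$
Substitution in (16) gives $\|\xi\|\le\frac12\|\xi\|+\frac{39}{256}L^2g$. Consequently
$$
\|\xi\|\le\tfrac13L^2g,\qquad\|\alpha\|\le\tfrac52Lg,\qquad\|\dot\xi\|\le3Lg .
$$
Take $N\zeta=(0,\xi)$. Then $CN=0$ and $M\zeta+Nw=(0,2\alpha+w_1)$. Since $V\ge V_0$, the left side of (4) is at most $(5+\frac1{16}+\frac13)g/\sqrt{v_2}$. Thus (4) holds with $\Gamma=6\sqrt\nu$.

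In both cases $\theta/L\ge\gamma/(17\cdot37^2\kappa\nu)\ge2c_0\gamma/(\kappa\nu)$, and (5) gives the estimate on $\mathcal V$.

By (12), $|\xi(t_1)|\lesssim L^{m-1/2}g$ and, if $m=2$, $|\alpha(t_1)|\lesssim L^{1/2}g$. Hence $\zeta(t_1)^\top P_\gamma^{-1}\zeta(t_1)\lesssim\nu D$. Item 1 of Lemma 2.1 gives $P(t)\lesssim\nu P_\gamma$ for $t\ge L$. This proves item 1.

For item 2, observe that $V\le\nu\gamma P_\gamma$ and $|P_\gamma^{-1/2}\exp(At)P_\gamma^{1/2}|\le1+\gamma t$. If $P(0)=P_\gamma$, then (3) extends the bound $P(t)\lesssim\nu P_\gamma$ to $t\le L$. Therefore
$$
\tilde X(t)^\top P_\gamma^{-1}\tilde X(t)\lesssim\nu\mathcal V(t),\qquad\mathcal V(0)=\tilde X(0)^\top P_\gamma^{-1}\tilde X(0).
$$
The form $X^\top P_\gamma^{-1}X$ is a constant multiple of $|X|_\gamma^2$, so item 2 follows. ∎

### D. Proof of items 1 and 3 of Theorem 4.1

For item 1, the constants in $\lesssim$ and $O(\cdot)$ depend only on the data listed in the statement. The argument is also valid for $n=1$.

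Let $L\ge1$ be a multiple of $\delta$, and partition $I$ into intervals $J$ of length $\delta$. For a $C^1$ function $\zeta=(\xi,\alpha,\eta_1,\eta_2,\eta_3)$, put
$$
g=\|C\zeta\|+\|w\|\lesssim\sqrt{D(\zeta)},\qquad\Sigma=\|\alpha\|+\|\eta_3\| ,
$$
and define $g_J,\Sigma_J$ likewise. Let $\Lambda=1$ under (G) and $\Lambda=\mu^{-m/2}$ under (H). In both cases $\Lambda/\sqrt\mu\le\gamma^{-m}$ and $\gamma\le\sqrt\mu\le1$.

*Step 1: one excitation window.* On $J=[\tau,\tau+\delta]$, let $\zeta^0$ solve $\dot\zeta^0=A\zeta^0$ with $\zeta^0(\tau)=\zeta(\tau)$. Then $\sup_J|\zeta-\zeta^0|\lesssim\|w\|_J$, so $h:=C\zeta^0$ satisfies $\|h\|_J\lesssim g_J$. Put $\xi_\tau=\xi(\tau)$ and $d_\tau=|\alpha(\tau)|+|\eta_3(\tau)|$. We claim that
$$
\sqrt\mu\,|\xi_\tau|\lesssim\Lambda g_J+d_\tau .\tag{17}
$$

Assume (G). Up to $O(d_\tau)$, the function $\zeta^0$ is the solution issued from $(\xi_\tau,0,\eta_1(\tau),\eta_2(\tau),0)$. Along that solution $\xi$ and $\eta_2$ are constant, and
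$$
\dot\eta_1=(G\xi_\tau)^\top(\dot p-\bar a)+\eta_2(\tau).
$$
Hence $h_i=(G\xi_\tau)^\top(p-\bar z_i)-\phi+O(d_\tau)$, where $\phi$ is a polynomial of degree less than $m$ that does not depend on $i$. Since $|G\xi_\tau|=|\xi_\tau|$, condition (G) gives (17).

Assume (H). For $m=1$ we have $\dot h_1=u^\top\xi_\tau$. For $m=2$, differentiation using (10) gives
$$
\ddot h_1=\dot u^\top\xi^0+2u^\top\alpha(\tau)+\eta_3(\tau),\qquad\xi^0(t)=\xi_\tau+(t-\tau)\alpha(\tau).
$$
In both cases
$$
h_1^{(m)}=\xi_\tau^\top u^{(m-1)}+O(d_\tau),\qquad|h_1^{(m+1)}|\lesssim|\xi_\tau|+d_\tau,\qquad h_i-h_j=(z_j-z_i)^\top\xi_\tau+O(d_\tau).
$$
We use the standard interpolation inequality [16, Theorem 5.2]
$$
\|f^{(m)}\|_J\lesssim\varepsilon^{-m}\|f\|_J+\varepsilon\|f^{(m+1)}\|_J,\qquad f\in H^{m+1}(J),\quad0<\varepsilon\le1 .
$$
Each $z_i-z_0$ is a fixed linear combination of the differences $z_i-z_j$. Condition (H) therefore gives
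$$
\sqrt\mu\,|\xi_\tau|\lesssim\varepsilon^{-m}g_J+\varepsilon|\xi_\tau|+d_\tau .
$$
Taking for $\varepsilon$ a sufficiently small fixed multiple of $\sqrt\mu$ proves (17).

Now $d_\tau\lesssim\Sigma_J+g_J$ by (12), and $\|\xi\|_J\lesssim|\xi_\tau|+d_\tau+g_J$. Squaring and summing over $J$, we obtain
$$
\|\xi\|\lesssim\gamma^{-m}g+\gamma^{-1}\Sigma .\tag{18}
$$
The output equation also gives $\|\eta_1\|\lesssim\|\xi\|+g$.

*Step 2: the long window.* Let $L$ be the least multiple of $\delta$ exceeding $c_*/\gamma$, with $c_*\ge1$ fixed below. We claim that
$$
\Sigma\lesssim Lg,\qquad\|\zeta\|\lesssim L^mg .\tag{19}
$$
For $m=1$ we have $\Sigma=0$, and (19) follows from Step 1 with $c_*=1$.

For $m=2$, apply (13) on each $J$ with $(f,f_1)=(\eta_1,\eta_2)$, and sum. This gives
$$
\|\eta_2\|\lesssim\|\xi\|+\Sigma+g .
$$
Then apply (13) on $I$ with $(f,f_1)=(\xi,\alpha)$ and with $(f,f_1)=(\eta_2,\eta_3)$:
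$$
\|\alpha\|\lesssim\frac{\|\xi\|}L+Lg,\qquad\|\eta_3\|\lesssim\frac{\|\eta_2\|}L+\|\alpha\|+Lg .
$$
Combining these inequalities with (18) and $\gamma L\ge c_*\ge1$,
$$
\Sigma\lesssim\frac{\|\xi\|+\Sigma}{L}+Lg\lesssim\frac{\Sigma}{c_*}+Lg .
$$
The implied constants so far do not depend on $c_*$. A large fixed $c_*$ therefore gives $\Sigma\lesssim Lg$. The bounds on $\xi,\eta_1,\eta_2$ then give (19).

*Step 3: application of Lemma 2.1.* For $m=1$, take $N=0$. For $m=2$, take
$$
N\zeta=(0,\ \xi,\ 0,\ \eta_1,\ 2\eta_2).
$$
Then $CN=0$, and (10) gives
$$
\begin{aligned}
NA\zeta&=(0,\ \alpha,\ 0,\ \bar u^\top G\xi+\eta_2,\ 2\bar u^\top G\alpha+2\eta_3),\\
AN\zeta&=(\xi,\ 0,\ \eta_1,\ \bar u^\top G\xi+2\eta_2,\ 0),\\
M\zeta&=(0,\ 2\alpha,\ 0,\ 0,\ 2\bar u^\top G\alpha+3\eta_3).
\end{aligned}
$$
Thus $\|M\zeta\|\lesssim\Sigma$. In both cases (19) gives (4) with $\Gamma\lesssim1$. Since $L\lesssim1/\gamma$, inequality (5) is the stated estimate on $\mathcal V$.

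Applying (12) on the last subinterval gives $|\zeta(t_1)|\lesssim\|\zeta\|+\|w\|\lesssim L^mg$. By item 1 of Lemma 2.1, $P(t)\lesssim L^{2m}I_d$ for $t\ge L$.

Every product of $m+1$ values of $A$ vanishes, so $|\Phi(t,s)|\lesssim(1+t-s)^m$ for $t\ge s$. Hence (3) gives $P(t)\lesssim L^{2m+1}I_d$ for $t\le L$. The bound on $P^{-1}$ is independent of $\mu$, and the estimate on $\Psi$ follows. This proves item 1.

*Proof of item 3.* Let $K$ be a bounded, uniformly exponentially stabilizing gain, and suppose that (G) fails for all $\delta,\mu$. For every $T\ge1$ there are then a time $t$, a unit vector $e$ and a polynomial $\phi$ of degree less than $m$ such that the functions $h_i=e^\top(p-\bar z_i)-\phi$ satisfy $\int_t^{t+T}|h|^2\le1/T$.

The function
$$
\zeta=(Ge,\ 0,\ e^\top p-\phi,\ e^\top\bar a-\dot\phi,\ 0)
$$
solves $\dot\zeta=A\zeta$ and has output $h$. Its components $\xi$ and $\eta_2$ are constant. Choose $t'\in[t,t+1]$ with $|h(t')|\le1$. Since $\eta_1=h_1+e^\top\bar z_1$, we have
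$$
|\zeta(t')|\lesssim1+|\eta_2|\lesssim|\zeta(t+T)|,
$$
with constants independent of $T$.

Variation of constants in $\dot\zeta=(A-KC)\zeta+Kh$ now gives, for some $c>0$,
$$
|\zeta(t+T)|\lesssim\exp(-cT)\,|\zeta(t+T)|+T^{-1/2}.
$$
For large $T$ this contradicts $|\zeta|\ge1$. The final equivalence follows from item 1 and (2), because a bounded $P$ gives a bounded stabilizing gain. ∎

### E. Proof of item 3 of Theorem 3.1

In Scenarios 1 and 2, $P$ is bounded by item 1, so Lemma 2.2 is available.

In Scenario 1, pass to the frame rotating with $R(\omega t)$. System (6) then has constant coefficients, and its part in the $(e_1,e_n)$-plane decouples. On this plane the projector is $\Pi=e_ne_n^\top$. On solutions proportional to $\exp(st)$, the original time derivative acts as $Z=sI_d+\omega W$.

Put $Y=\det Z=s^2+\omega^2$, and suppose $Y\ne0$. Eliminating all variables except $\xi$ shows that $s$ is an eigenvalue exactly when the matrix
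$$
Z^2-qv_1\Pi\quad(m=1),\qquad Z^4+q(v_2I_d-v_1Z^2)\Pi\quad(m=2)
$$
is singular. We have $e_n^\top Z^{-j}e_n=\frac12\big((s+i\omega)^{-j}+(s-i\omega)^{-j}\big)$. The determinant formula for a rank-one perturbation therefore gives the determinants
$$
\begin{aligned}
&Y^2-qv_1(Y-2\omega^2)&&(m=1),\\
&Y^4-qv_1Y^2(Y-2\omega^2)+qv_2(Y^2-8\omega^2Y+8\omega^4)&&(m=2).
\end{aligned}
$$
Each polynomial has $2m$ nonzero roots, and their reciprocals sum to $m/(2\omega^2)$. Some root thus has $|Y|\le4\omega^2$, and a corresponding eigenvalue has $|s|\le\sqrt5\,\omega$. Lemma 2.2, with $\sigma=\exp(s\delta)$, gives
$$
r\le\sqrt5\,\omega\le9\sqrt\mu/\delta .
$$

In Scenario 2, let $\bar H$ be the mean of the coefficient matrix of (6). It does not depend on $j$. The transition matrix over one period $\delta/j$ is $I_d+\delta\bar H/j+O(j^{-2})$. Hence the transition matrix over $[0,\delta]$ tends to $\exp(\delta\bar H)$ as $j\to\infty$.

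The eigenvalues of the $e_1$-block of $\bar H$ solve
$$
s^2=\mu qv_1\quad(m=1),\qquad s^4-\mu qv_1s^2+\mu qv_2=0\quad(m=2).
$$
For $m=2$, the two values of $s^2$ have product $\mu qv_2$, and their reciprocals sum to $v_1/v_2$. The smaller modulus is thus at most $\min\{\sqrt{\mu qv_2},\,2v_2/v_1\}$. By continuity of eigenvalues and Lemma 2.2, for large $j$,
$$
r\le2(\mu qv_1)^{1/2}\quad(m=1),\qquad r\le2\min\{(\mu qv_2)^{1/4},(v_2/v_1)^{1/2}\}\quad(m=2).
$$
Whichever term attains the minimum in (9), one of the two scenarios has $r\le9\gamma$. ∎

### F. Proof of item 2 of Theorem 4.1

Constants in this proof depend only on $n,\delta,q,v$. We use Scenario 4 for (G) and Scenario 5 for (H). In both, $P$ is bounded by item 1.

In Scenario 4, express $\xi$ and $\alpha$ in the frame rotating with $R(\omega t)$. This adds $-\omega W$ to the corresponding diagonal blocks of $A$ and replaces $u$ by $\dot x_0+\omega Wx_0$. It leaves $C$, $V$ and the value of $D$ unchanged. In both scenarios the coefficients are now $\delta$-periodic. As $\mu\to0$, they converge uniformly to those of the motion $x_0$.

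*Multipliers of the limit system.* The limit system splits into two blocks.

The first consists of the $n$-th coordinates of $\xi$ and, if $m=2$, of $\alpha$. It is an unobserved chain of $m$ integrators. Its Hamiltonian matrix is nilpotent, so it contributes $2m$ multipliers equal to $1$.

The second is system (10) for the motion $x_0$ in $\mathbb R^{n-1}$. It satisfies (G) at a fixed positive level, by the linear independence noted in Scenario 4. By item 1 and Lemma 2.2, none of its multipliers equals $1$.

Consequently, for small $\mu$, all but $2m$ multipliers of the actual system stay at a fixed positive distance from $1$.

*A bound on the rate.* Let $\beta$ be the minimum of $D(\zeta)/\|\zeta\|^2$ over nonzero $\delta$-periodic $H^1$ functions, with $I=[0,\delta]$. The minimum is attained, because $D(\zeta)+\|\zeta\|^2$ is equivalent to the squared $H^1$ norm and $H^1$ embeds compactly in $L^2$.

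For a minimizer, put $\lambda=V^{-1}(\dot\zeta-A\zeta)$. The Euler–Lagrange equation says that $\lambda$ is periodic and
$$
\dot\lambda=(C^\top QC-\beta I_d)\zeta-A^\top\lambda .
$$
Thus (6), with $C^\top QC$ replaced by $C^\top QC-\beta I_d$, has the multiplier $1$.

The transition matrix over $[0,\delta]$ depends in a Lipschitz way on uniformly bounded coefficients. If $\beta\le1$, the transition matrix $\mathcal M$ of (6) and its multipliers $\sigma_j$ therefore satisfy
$$
\prod_j|1-\sigma_j|=|\det(I_d-\mathcal M)|\lesssim\beta .
$$
By the preceding paragraph, some multiplier has $|1-\sigma_j|\lesssim\beta^{1/(2m)}$. For small $\beta$, Lemma 2.2 gives
$$
r\lesssim\beta^{1/(2m)}.\tag{20}
$$

*Scenario 4.* In the original frame take $\xi=R(\omega t)e_n$. Then $x^\top\xi=0$, and hence $u^\top\xi=-x^\top\dot\xi$.

For $m=1$, the function $\zeta=(\xi,0)$ has zero output and $w=(\dot\xi,\ x^\top\dot\xi)=O(\omega)$.

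For $m=2$, the function $\zeta=(\xi,\ \dot\xi,\ 0,\ x^\top\dot\xi,\ 0)$ has zero output and $w=(0,\ \ddot\xi,\ 0,\ x^\top\ddot\xi,\ 0)=O(\omega^2)$.

Both functions are $\delta$-periodic in the rotating frame and satisfy $|\zeta|\ge1$. Hence $\beta\lesssim\omega^{2m}$, and (20) gives $r\lesssim\omega\lesssim\sqrt\mu$.

*Scenario 5.* Take $\xi=e_n$, $\eta_1=\varepsilon^{m+1}\cos(t/\varepsilon)$, and all other components zero. This function is $\delta$-periodic, has $w=0$, and has output $\eta_1$. Hence $\beta\lesssim\varepsilon^{2m+2}$, and (20) gives
$$
r\lesssim\varepsilon^{(m+1)/m}\lesssim\mu^{(m+1)/(2m)}.\qquad∎
$$

## References

[1] T. Hamel and C. Samson, "Riccati observers for position and velocity bias estimation from either direction or range measurements," arXiv:1606.07735, 2016. Journal version: "Position estimation from direction or range measurements," *Automatica*, vol. 82, pp. 137–144, 2017. Statement numbers refer to the arXiv version.

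[2] P. Batista, C. Silvestre and P. Oliveira, "Single range aided navigation and source localization: observability and filter design," *Systems & Control Letters*, vol. 60, 2011.

[3] P. Batista, C. Silvestre and P. Oliveira, "Globally exponentially stable filters for source localization and navigation aided by direction measurements," *Systems & Control Letters*, vol. 62, 2013.

[4] F. Le Bras, T. Hamel, R. Mahony and C. Samson, "Observer design for position and velocity bias estimation from a single direction output," arXiv:1503.07680, 2015.

[5] T. Hamel, M.-D. Hua and C. Samson, "Correction to: 'Position estimation from direction or range measurements'," arXiv:2009.06278, 2020.

[6] S. Berkane, "Uniform observability criteria for linear time-varying systems," arXiv:2610.34581, 2026.

[7] M. Pengov, E. Richard and J.-C. Vivalda, "On the boundedness of the solutions of the continuous Riccati equation," *Journal of Inequalities and Applications*, vol. 6, 2001.

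[8] A. N. Bishop and P. Del Moral, "On the stability of Kalman–Bucy diffusion processes," *SIAM Journal on Control and Optimization*, vol. 55, 2017.

[9] Y. Chitour, P. Mason and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[10] T. Bouazza, Z. Tang, S. Berkane and T. Hamel, "Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation," arXiv:2609.19106, 2026.

[11] P. Batista, C. Silvestre and P. Oliveira, "Pseudo-range navigation with clock offset and propagation speed estimation," *IEEE Conference on Decision and Control*, pp. 7636–7641, 2015.

[12] S. Bancroft, "An algebraic solution of the GPS equations," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 21, 1985.

[13] M. Boutin and G. Kemper, "Global positioning: the uniqueness question and a new solution method," arXiv:2310.09261, 2023.

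[14] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," *Journal of Basic Engineering*, vol. 83, 1961.

[15] C. Villani, *Hypocoercivity*, Memoirs of the American Mathematical Society, vol. 202, 2009.

[16] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, 2003.
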